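\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Two antennas suffice for robust $\ell_1$ blind identification of Bernoulli--Gaussian channels of small constant density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the order of a SIMO channel is over-estimated, the blind subspace method finds the channel only up to a scalar filter, and $\ell_1$ minimization has been proposed to remove that filter. The available probabilistic guarantee, for non-sparse channels, covers one superfluous tap and needs many more antennas than taps. We consider real Bernoulli--Gaussian channels whose taps are independent across delays and antennas and are active with probability $\theta$. In the noiseless case, we prove that two antennas suffice for every fixed $\theta$ below a small absolute constant. With probability tending to one as the channel length grows, the $\ell_1$ method then returns the channel for all amounts of over-modeling at once. Any fixed density $\theta<1$ can be handled with $C(1-\theta)^{-2}$ antennas, whereas $c(1-\theta)^{-1}$ antennas fail under large over-modeling. For small fixed $\theta$ and an order over-estimated by a bounded factor, we also bound the effect of noise independently of the channel length, provided that a coarse pilot estimate supplies the normalization.
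\end{abstract}

\section{Introduction}
Blind subspace methods \cite{moulines} need the exact order $L$ of the channel. If a larger order $L+\delta$ is used, every convolution of the channel with a scalar filter of order $\delta$ solves the subspace equations \cite{karim}. A natural remedy for channels with few paths is to select the solution of least $\ell_1$ norm. Criteria of this type were proposed for communications \cite{bey} and for room acoustics \cite{lin}, and were supported by experiments.

Kammoun \cite{kammoun} gave the optimality condition for this program, and a lower bound on its probability for non-sparse Gaussian channels when $\delta=1$. With $M$ antennas, that bound tends to one only if $M/L\to\infty$. This leaves open the situation for which the method was designed: a long sparse channel, very few antennas, and little information on the order.

In this work, we treat that situation for independent real Bernoulli--Gaussian taps of density $\theta$. In the noiseless case, with $M$ and $\theta$ fixed, the following statements hold with probability tending to one as $L\to\infty$.
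\begin{itemize}
\item If $\theta$ is below an absolute constant, two antennas identify the channel for every $\delta$. The number of paths can thus be proportional to $L$.
\item For any $\theta<1$, the same holds once $M\geq C(1-\theta)^{-2}$.
\item If $M\leq c(1-\theta)^{-1}$, the method fails for every $\delta\geq(1-\theta)(L+1)$.
\end{itemize}

The closest guarantees that we know of concern circular multichannel deconvolution, which is a different model. The linear program of Wang and Chi \cite{wang} is analyzed for densities of order $L^{-1/2}$ and at least of order $L$ channels. Non-convex methods reach constant density with polynomially many channels \cite{qu}. For finite impulse responses, \cite{lee} assumes known random subspaces and polylogarithmically many channels, and \cite{mulleti} studies uniqueness of the sparse solution.

Two obstacles separate our problem from standard sparse recovery. Restricted isometry estimates for random convolutions \cite{kmr} lose logarithmic factors, which excludes constant density. Moreover, the feasible set is built from the very vector to be recovered, and its direction space contains delayed copies of that vector, which are equally sparse. We overcome both by bounding the spectrum of each feasible direction in $L^q$, for $q<2$, in terms of its $\ell_1$ norm. At constant density this bound has no logarithm of $L$. It also places the feasible directions in a deterministic set, which makes decoupling possible.

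Several ingredients are borrowed. We use Maurey's empirical method as in \cite{rv,kmr}, symmetrization and contraction for sampled $\ell_1$ norms as in \cite{talagrand}, and the decoupling of \cite{bt}. Splitting a random series into a bounded part and a small excess goes back to \cite{dkk}.

Section \ref{sec:model} describes the model, and Section \ref{sec:cond} states the inequalities behind identifiability. Section \ref{sec:prob} contains the main theorems and Section \ref{sec:noise} treats noise. The longer proofs are in the appendices.

\section{System model and the $\ell_1$ subspace method}
\label{sec:model}
Antenna $m\in\{1,\dots,M\}$ receives the convolution of a common symbol sequence with the taps $h_m(0),\dots,h_m(L)$, plus noise. We make the following assumptions.

{\bf A.1} The symbols are i.i.d., centered and of unit variance. The noise is white and independent of them.

{\bf A.2} $h_m(t)=\eta_{m,t}\,\xi_{m,t}$ for $0\leq t\leq L$, where the $\eta_{m,t}$ are Bernoulli with mean $\theta$, the $\xi_{m,t}$ are real standard Gaussian, and all these variables are independent.

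We extend $h$ by zero to $\mathbb{Z}$ and write $g*h=(g*h_1,\dots,g*h_M)$ for a real scalar sequence $g$. Null taps at either end of $h$ only delay or shorten the channel. Apart from these, two nonzero subchannels almost surely share no zero. The solutions of the exact subspace equations, over-modeled by $\delta$ taps, are then the sequences $s*h$ with $s$ supported in $[0,\delta]$ \cite{karim,kammoun}. Setting $s_0=1$ gives the program of \cite{kammoun}:
\begin{equation}
\underset{g:\ {\rm supp}(g)\subset[1,\delta]}{\text{minimize}}\quad\|h+g*h\|_1 .
\tag{$P_1$}\label{eq:P}
\end{equation}
We call $h$ \emph{robustly identifiable} if $g=0$ is the unique solution of \eqref{eq:P} for every $\delta\geq1$.

{\bf Notation.} Put
$$N=L+1,\qquad k=\theta N,\qquad \Lambda=\log(2/\theta).$$
Let $S_m$ and $S$ be the supports of $h_m$ and $h$, and let $x_S$ be the restriction of $x$ to $S$. Sequence norms $\|\cdot\|_p$ are taken over all entries. We write $\hat x(\omega)=\sum_tx(t)e^{-i\omega t}$ and $H_m=\hat h_m/\sqrt k$. The norms $\|\cdot\|_{L^p}$ refer to the uniform probability $\mu$ on the circle, and $|\cdot|$ is the Euclidean norm of a vector. To accommodate noise, we use the norm
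$$\|x\|_*=\inf_{x=y+z}\big(\|y\|_1+\sqrt N\,\|z\|_2\big)\ \leq\ \|x\|_1 .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The abbreviation w.h.p.\ means with probability tending to one as $L\to\infty$. The number $M$ is always fixed.

\section{Channel Identifiability Conditions}
\label{sec:cond}
\subsection{Optimality condition}
For finitely supported $g$ and $x=g*h$, the one-sided derivative of the cost at $h$ in the direction $x$ is
\begin{equation}
\Phi(g)=\langle{\rm sign}(h),x\rangle+\|x_{S^c}\|_1 .
\label{eq:Phi}
\end{equation}
By convexity, $\|h+x\|_1\geq\|h\|_1+\Phi(g)$. As in \cite[Theorem 1]{kammoun}, the channel is therefore the unique solution if $\Phi(g)>0$ for every admissible $g\neq0$. It is not a solution if $\Phi(g)<0$ for some admissible $g$.

\subsection{Two inequalities for a pair of antennas}
The first inequality controls the spectrum of a feasible direction. In both statements $\theta$ may depend on $L$, and $g$ may be non-causal and of infinite length.

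\begin{proposition}
\label{prop:spec}
Assume A.2 with $M=2$, $0<\theta\leq1$ and $k\geq\log^3N$. Then w.h.p.\ every $x=g*h$ with $g\in\ell_2(\mathbb{Z})$ satisfies
\begin{equation}
\mu\Big\{\sqrt k\,|\hat x|>B\|x\|_*\Big\}\leq C\,\frac{\log^2(B/\theta)}{B^2}\qquad\text{for all }B\geq2 .
\label{eq:weak}
\end{equation}
In particular,
\begin{equation}
\sqrt k\,\|\hat x\|_{L^{7/4}}\leq C\Lambda\,\|x\|_* .
\label{eq:Lq}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:spec}.
\end{proof}

The second inequality is a null space property on the support of the channel.

\begin{proposition}
\label{prop:nsp}
There are absolute constants $\theta_0\in(0,1/4)$ and $C_0\geq3$ with the following property. Assume A.2 with $M=2$ and
\begin{equation}
\frac{(\log N)^{C_0}}{N}\leq\theta\leq\theta_0 .
\label{eq:range}
\end{equation}
Then w.h.p.\ every $x=g*h$ with $g\in\ell_2(\mathbb{Z})$ and $g_0=0$ satisfies
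$$\|x_S\|_1\leq\frac{1}{100\Lambda}\,\|x\|_* .$$
\end{proposition}
\begin{proof}
See Appendix \ref{app:nsp}.
\end{proof}

\section{Probabilistic Analysis}
\label{sec:prob}
Our main result is the following.

\begin{theorem}
\label{th:two}
Assume A.2 and \eqref{eq:range}, and fix $M\geq2$. Then w.h.p.
$$\|h+g*h\|_1\geq\|h\|_1+\tfrac12\|g*h\|_1$$
for all finitely supported $g$ with $g_0=0$. In particular, $h$ is robustly identifiable w.h.p.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:nsp} to the pairs of antennas $(1,2),(2,3),\dots,(M,1)$ and add the results. Since $\Lambda\geq1$, this gives $\|x_S\|_1\leq\|x\|_1/100$. Hence $\Phi(g)\geq\|x\|_1-2\|x_S\|_1\geq\|x\|_1/2$. Finally, $x\neq0$ when $g$ and $h$ are nonzero.
\end{proof}

Denser channels need more antennas, but their number does not depend on $L$.

\begin{theorem}
\label{th:many}
Assume A.2, and fix $\theta\in(0,1)$ and $M\geq C(1-\theta)^{-2}$, where $C\geq2$ is a sufficiently large absolute constant. Then $h$ is robustly identifiable w.h.p.
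\end{theorem}
\begin{proof}
See Appendix \ref{app:many}.
\end{proof}

Some growth of $M$ as $\theta\to1$ is unavoidable.

\begin{theorem}
\label{th:conv}
Assume A.2, and fix $\theta\in(0,1)$ and $2\leq M\leq c(1-\theta)^{-1}$, where $c$ is a sufficiently small absolute constant. Then w.h.p.\ $g=0$ fails to solve \eqref{eq:P} for every $\delta\geq(1-\theta)N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

{\bf Interpretation:} The harmful effect of the channel length found in \cite{kammoun} disappears, under A.2, as soon as a positive fraction of the taps vanish. With $M\geq2$ antennas, the method is robust at every fixed density below $\max\{\theta_0,1-C/\sqrt M\}$, and it is not robust at fixed densities between $1-c/M$ and $1$. We do not locate the transition between these bounds, and the value of $\theta_0$ given by our proof is very small. The proofs use the independence of the supports of different antennas.

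\section{Robustness to Noise}
\label{sec:noise}
With exact statistics, the order could also be read from the dimension of the kernel. It is therefore useful to know that the inequalities above survive perturbation. Let $M=2$ and let $P(\omega)$ be the orthogonal projector onto $\hat h(\omega)^\perp$, that is, the noise projector at frequency $\omega$. Suppose that the receiver has:
\begin{itemize}
\item an estimate $\tilde P$ with $\|\tilde P(\omega)-P(\omega)\|\leq\nu$ for all $\omega$;
\item a coarse pilot estimate $a=h+w$ on the taps $0,\dots,L'$, where $w$ is independent of $h$ and has i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries.
\end{itemize}
The pilot estimate serves only to define the linear normalization. Over channels $f$ of order $L'$, consider
\begin{equation}
\text{minimize }\|f\|_1\quad\text{subject to}\quad\langle a,f\rangle=\langle a,h\rangle,\quad\|f\|_2\leq2\sqrt k,\quad\|\tilde P\hat f\|_{L^2}\leq2\nu\sqrt k .
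\label{eq:noisy}
\end{equation}
The value $\langle a,h\rangle$ fixes the scale, which the subspace equations cannot determine.

\begin{theorem}
\label{th:noise}
Assume A.2 with $M=2$, and take $\theta_0$ and $c$ small enough. Fix $\theta\leq\theta_0$, $D\geq1$ and $\sigma^2\leq c/\log(2D/\theta)$, and let $L\leq L'\leq DL$. Then w.h.p., for all $\nu$ and $\tilde P$ as above, every solution of \eqref{eq:noisy} satisfies
$$\|f-h\|_1\leq C\Lambda\theta^{-1/2}\,\nu\,\|h\|_1 .$$
\end{theorem}
\begin{proof}
Write $a=a_1+a_2+a_3$, where $a_1$ is $h$ clipped at level $\Lambda$ and $a_2$ is $w$ clipped at level $1/20$. Given the supports, with $|S|\leq4k$, the entries of $a_3$ are independent and symmetric. A fourth moment computation gives
$$\E\|\hat a_3\|_{L^4}\leq C\big(ke^{-\Lambda^2/2}+DNe^{-1/(800\sigma^2)}\big)^{1/2}+C(DN)^{1/4}\leq\tfrac12\theta\sqrt k$$
for large $L$. By the Hausdorff--Young inequality, this norm is $C(DN)^{1/4}$-Lipschitz in the Gaussian variables. So $\|\hat a_3\|_{L^4}\leq\theta\sqrt k$ w.h.p. By the law of large numbers, w.h.p.\ $h$ is feasible and $k\leq\|h\|_1\leq\langle a,h\rangle$.

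Let $f$ be a solution, put $\hat n=P\hat f$, and set $\Delta=\sqrt N\|n\|_2\leq4\nu\sqrt{Nk}$. Since $\hat h$ does not vanish on the circle, we can write
$$f=(1+\lambda)h+z,\qquad z=x+n,\qquad x=g*h,\qquad g\in\ell_2,\quad g_0=0 .$$
Let $F=\|f_{S^c}\|_1=\|z_{S^c}\|_1$. We have $\|x\|_*\leq\|x_S\|_1+F+\Delta$ and $\|n_S\|_1\leq\Delta$. Proposition \ref{prop:nsp} therefore yields
$$\|x\|_*\leq2(F+\Delta),\qquad\|z_S\|_1\leq\frac{F}{50\Lambda}+2\Delta .$$
The normalization and \eqref{eq:Lq} give
$$|\lambda|\,\|h\|_1\leq|\langle a,z\rangle|\leq\Lambda\|z_S\|_1+\frac{\|z_S\|_1+F}{20}+C\theta\Lambda(F+\Delta)\leq\frac F{10}+C\Lambda\Delta .$$
Optimality gives $\|h\|_1\geq\|f\|_1\geq(1-|\lambda|)\|h\|_1-\|z_S\|_1+F$, so $F\leq C\Lambda\Delta$. Thus $\|f-h\|_1\leq C\Lambda\Delta$, which is the claim.
\end{proof}

\appendices
\section{Preliminary results}
\label{app:prelim}
We use the following standard facts.
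\begin{itemize}
\item[(T1)] If $F$ is an $A$-Lipschitz function of a standard Gaussian vector, then $\PP(|F-\E F|>t)\leq2e^{-t^2/2A^2}$ \cite{lt}.
\item[(T2)] If $F$ is a centered, locally Lipschitz function of a standard Gaussian vector, then $\E|F|^4\leq C\,\E|\nabla F|^4$ \cite{pisier}.
\item[(T3)] Let $\eta_t,\xi_t$ be as in A.2, let $I\subset[0,L]$, and let $\mathcal{A}\subset\mathbb{R}^N$ be bounded and deterministic. Symmetrization, contraction and comparison of signs with Gaussian variables \cite[Chapters 4 and 6]{lt} give
$$\E\sup_{a\in\mathcal{A}}\sum_{t\in I}(\eta_t-\theta)|a_t|\leq C\,\E\sup_{a\in\mathcal{A}}\sum_{t\in I}\eta_t\xi_ta_t .$$
\item[(T4)] Let $Y$ be a supremum of sums $\sum_tf_t(X_t)$, where the $X_t$ are independent, the terms are centered and bounded by $b$ in absolute value, and each sum has variance at most $v$. Then ${\rm Var}\,Y\leq v+2b\,\E Y$ \cite{klein}.
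\end{itemize}
Conditioning on the $\eta_t$ also shows that, for $k\geq1$ and each fixed $p$,
\begin{equation}
\E\Big|\sum_{t\in I}\eta_t\xi_te^{-i\omega t}\Big|^p\leq C_p\,k^{p/2}.
\label{eq:mom}
\end{equation}

\begin{lemma}
\label{lem:var}
Let $M\geq1$, and let $Y$ be the supremum of a deterministic family of forms
$$\sum_{m\leq M}\sum_{t\neq j}\chi_{m,t}(h_m(t))\,h_m(j)\,g_{t-j},$$
where $|\chi_{m,t}(u)|\leq\one_{u\neq0}$ and $\|\hat g\|_{L^\infty}\leq A$. Then ${\rm Var}\,Y\leq CA^2Mk\log(MN)$.
\end{lemma}
\begin{proof}
It suffices to treat finite families. We may set $g_0=0$ at the cost of doubling $A$. Choose a maximizing form. Replacing $h_m(j)$ by an independent copy $h'_m(j)$ lowers $Y$ by at most
$$2|(g*h_m)(j)|+|h_m(j)-h'_m(j)|\,\Big|\sum_t\chi_{m,t}(h_m(t))g_{t-j}\Big| .$$
The sum of the squares of these bounds, averaged over the copies, is at most $CA^2\big(\|h\|_2^2+(1+\|h\|_\infty^2)|S|\big)$. The one-sided Efron--Stein inequality \cite[Theorem 3.1]{blm} gives the result.
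\end{proof}

\begin{lemma}
\label{lem:reg}
Let $k\geq\log^3N$, let $\gamma\geq k^{-1/100}$ be deterministic, and put $H=(H_1,H_2)$. Then w.h.p., for $m=1,2$,
$$\frac k2\leq|S_m|\leq2k,\quad\|h_m\|_1\leq2k,\quad\|H_m\|_{L^{70}}\leq C,\quad\mu\{|H_m|<\gamma\}\leq C\gamma,\quad\big\||H|^{-1}\big\|_{L^{5/2}}\leq C .$$
\end{lemma}
\begin{proof}
The first two bounds follow from Chebyshev's inequality, which also gives $|S_m|/k\to1$ in probability. Given $S_m$, the variable $H_m(\omega)$ is Gaussian in $\mathbb{R}^2$, with covariance eigenvalues
$$\frac1{2k}\Big(|S_m|\pm\Big|\sum_{t\in S_m}e^{2i\omega t}\Big|\Big).$$
The larger one is at least $1/4$. We claim that w.h.p.\ the smaller one is at least $c\min(1,N^2d^2)$ for all $\omega$, where $d={\rm dist}(\omega,\pi\mathbb{Z})$.

For $d\geq1/N$ and large $N$, we have $|\sum_{t=0}^Le^{2i\omega t}|\leq0.9N$. Bernstein's inequality on a grid of $N^3$ frequencies gives $\sup_\omega|\sum_t(\eta_{m,t}-\theta)e^{2i\omega t}|\leq C\sqrt{k\log N}=o(k)$ w.h.p., which settles this case. For $d<1/N$, the first and last thirds of $[0,L]$ each contain at least $k/4$ points of $S_m$ w.h.p. Hence
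$$|S_m|^2-\Big|\sum_{t\in S_m}e^{2i\omega t}\Big|^2=2\sum_{t,t'\in S_m}\sin^2(\omega(t-t'))\geq ck^2N^2d^2 ,$$
which proves the claim. Condition on such supports.

The norm $\|H_m\|_{L^{70}}$ has bounded mean. By interpolation between $L^2$ and $L^\infty$, it is $Ck^{-1/70}$-Lipschitz in $\xi$, so (T1) gives the third bound.

If $F$ is $A$-Lipschitz, then $\int F(H)\,d\mu$ is $A/\sqrt k$-Lipschitz in $\xi$. Take a $1/\gamma$-Lipschitz $F$ between $\one_{|H_m|<\gamma}$ and $\one_{|H_m|<2\gamma}$. The mean is at most $C\gamma$, and $1/(\gamma\sqrt k)=o(\gamma)$. This gives the fourth bound.

Finally, independence of the antennas gives $\PP(|H(\omega)|<s)\leq Cs^{23/8}\max(1,(Nd)^{-7/8})$. Therefore $\E\int|H|^{-11/4}d\mu\leq C$. The contribution of $\{|H|<k^{-1/10}\}$ to $\int|H|^{-5/2}d\mu$ thus tends to zero in mean. The function $\min(|H|^{-5/2},k^{1/4})$ is $Ck^{7/20}$-Lipschitz, so its integral concentrates around its bounded mean.
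\end{proof}

\section{Proof of Proposition \ref{prop:spec}}
\label{app:spec}
The vectors $\hat x(\omega)$ and $H(\omega)$ are parallel. If $\hat x$ were large on a large set, a short description of $x$ would predict the direction of $H$ on that set. We show that this is unlikely.

Condition on supports with $k/2\leq|S_m|\leq2k$. For a unit vector $u\in\mathbb{C}^2$, put
$$\varphi(\omega,u)=\frac{|u_2H_1(\omega)-u_1H_2(\omega)|}{1+|H(\omega)|}\in[0,1].$$
The numerator is the modulus of a centered complex Gaussian variable of second moment at least $1/2$, and $\E|H(\omega)|^2\leq4$. Hence $\E\varphi(\omega,u)\geq c_0$ for an absolute $c_0\in(0,1)$. Put $\kappa=c_0/16$.

For $\psi\in[0,2\pi)$, let $\Gamma_\psi=\{(2\pi j+\psi)/N:0\leq j<N\}$. Fix $T\subset\Gamma_\psi$ and unit vectors $(u_\omega)_{\omega\in T}$. The function $\varphi$ is $2$-Lipschitz in $H(\omega)$. By Parseval's identity on $\Gamma_\psi$, its sum over $T$ is $2\sqrt{|T|/\theta}$-Lipschitz in $\xi$. So (T1) gives
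\begin{equation}
\PP\Big(\sum_{\omega\in T}\varphi(\omega,u_\omega)\leq\frac{c_0}2|T|\Big)\leq2e^{-c\theta|T|}.
\label{eq:dir}
\end{equation}

\emph{Approximation.} Let $B\in[2,\sqrt k]$ be a power of two, and let $r=\lceil C_1kB^{-2}\log B\rceil$ with $C_1$ large. Call \emph{atoms} the zero function and the $8N$ functions $2i^je^{-i\omega t}{\bf e}_m$, where $0\leq j\leq3$, $0\leq t<N$, and ${\bf e}_1,{\bf e}_2$ is the basis of $\mathbb{C}^2$. Let $\mathcal{N}_B$ be the set of averages of $r$ atoms. Then
$$\log|\mathcal{N}_B|\leq\log\binom{8N+r}{r}\leq CkB^{-2}\log^2(B/\theta).$$
On $\Gamma_\psi$ we have $e^{-i\omega(t+N)}=e^{-i\psi}e^{-i\omega t}$. Consequently, if $\|y\|_1\leq1$, the restriction of $\hat y$ to $\Gamma_\psi$ is the expectation of a random atom, whatever the length of $y$. Let $p$ be the average of $r$ independent copies of this atom. Hoeffding's inequality gives
$$\PP\big(|p(\omega)-\hat y(\omega)|>\kappa B/\sqrt k\big)\leq8e^{-\kappa^2B^2r/(32k)}\leq B^{-2}.$$
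So some $p\in\mathcal{N}_B$ is within $\kappa B/\sqrt k$ of $\hat y$ at all but $N/B^2$ points of $\Gamma_\psi$.

\emph{Union bound.} Put $T_p=\{\omega\in\Gamma_\psi:|p(\omega)|>B/(2\sqrt k)\}$ and $\rho_B=C_2B^{-2}\log^2(B/\theta)$. Call $\psi$ \emph{good} if
$$\sum_{\omega\in T_p}\varphi\Big(\omega,\frac{p(\omega)}{|p(\omega)|}\Big)>\frac{c_0}2|T_p|$$
for all such $B$ and all $p\in\mathcal{N}_B$ with $|T_p|\geq\rho_BN$. For large $C_2$, \eqref{eq:dir} shows that a given $\psi$ is bad with probability at most $2\sum_B\exp(-kB^{-2}\log^2(B/\theta))$.

We have $kB^{-2}\log^2(B/\theta)\geq c\log^2N$. This is clear if $\sqrt k/B\geq\log N$, and otherwise $B/\theta\geq\sqrt N/\log N$. By Fubini's theorem and Markov's inequality, w.h.p.\ the bad $\psi$ have normalized measure at most $1/N$.

\emph{Conclusion.} By homogeneity, assume $x=y+z$ with $\|y\|_1\leq1$ and $\|z\|_2\leq N^{-1/2}$. Fix a good $\psi$ and choose $p$ as above. Let $U\subset\Gamma_\psi$ be the set where $|p-\hat y|$ or $|\hat z|$ exceeds $\kappa B/\sqrt k$.

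On $T_p\setminus U$ we have $|p-\hat x|\leq4\kappa|p|$. Since $\hat x$ is parallel to $H$, it follows that $\varphi(\omega,p/|p|)\leq c_0/4$ there. The sum of $\varphi$ over $T_p$ is thus at most $c_0|T_p|/4+|U|$, and so $|T_p|\leq\rho_BN+4|U|/c_0$. Every point of $\Gamma_\psi$ with $\sqrt k|\hat y|>B$ lies in $T_p\cup U$. Averaging over $\psi$ gives
$$\mu\{\sqrt k|\hat y|>B\}\leq\frac1N+\rho_B+\frac C{B^2}+C\mu\{\sqrt k|\hat z|>\kappa B\}\leq C\rho_B ,$$
where the last step uses Chebyshev's inequality. For $B>\sqrt k$ the set on the left is empty. A second use of Chebyshev's inequality for $\hat z$, together with monotonicity in $B$, proves \eqref{eq:weak}. Integrating $B^{3/4}\min\{1,CB^{-2}\log^2(B/\theta)\}$ over $B\geq2$ gives \eqref{eq:Lq}. \hfill$\square$

\section{Proof of Proposition \ref{prop:nsp}}
\label{app:nsp}
Set
$$\vartheta=\theta+1/k,\qquad\gamma=\vartheta^{1/100},\qquad B=\gamma^{-12},\qquad\beta=C_3\Lambda^2\gamma^{1/35},$$
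with $C_3$ large. We show that w.h.p.
\begin{equation}
\sum_{t\in S_1}|x_1(t)|\leq C\beta\qquad\text{whenever }x=g*h,\ g_0=0,\ \|x\|_*\leq1 .
\label{eq:goal}
\end{equation}
The same then holds for the second antenna. This suffices, because $\Lambda^3\vartheta^{1/3500}$ is arbitrarily small under \eqref{eq:range} once $\theta_0$ is small and $C_0$ and $L$ are large.

\emph{Step 1: splitting the filter.} Assume the conclusions of Proposition \ref{prop:spec} and Lemma \ref{lem:reg}. Put $X=\sqrt k\,\hat x=k\hat gH$, so that $\|X\|_{L^{7/4}}\leq C\Lambda$. Let
$$\Omega_0=\{|H_2|\geq\gamma\},\qquad\Omega=\Omega_0\cap\{|X|\leq B\}.$$
Both sets are symmetric under $\omega\mapsto-\omega$. We have $\mu\{|X|>B\}\leq C\Lambda/B$ and $\mu(\Omega^c)\leq C\Lambda\gamma$. Define real sequences $g'$ and $w$ by $\hat g'=\hat g\one_\Omega$ and $\hat w=\hat x_1\one_{\Omega^c}$. Then
\begin{equation}
x_1(t)=w(t)+g'_0h_1(t)+\sum_{j\neq t}h_1(j)g'_{t-j}.
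\label{eq:split}
\end{equation}
Note that $\frac34-\frac47=\frac5{28}$ and $1-\frac47-\frac25=\frac1{35}$. H\"older's inequality and $g_0=0$ give
\begin{equation}
\sqrt k\|\hat w\|_{L^{4/3}}\leq\beta,\qquad\|X\one_{|X|>B}\|_{L^{4/3}}\leq C_3\Lambda^2\gamma^2,\qquad k|g_0'|\leq\int_{\Omega^c}\frac{|X|}{|H|}\,d\mu\leq\beta .
\label{eq:holder}
\end{equation}
In particular, the middle term of \eqref{eq:split} contributes at most $2\beta$ to \eqref{eq:goal}.

We bound the other two terms by suprema over sets that do not depend on $h_1$. These suprema are estimated under the original law of $h_1$, without conditioning on the events just used.

\emph{Step 2: the exceptional frequencies.} Let $\mathcal{W}=\{v:\sqrt k\|\hat v\|_{L^{4/3}}\leq\beta\}$ and
$$Y_1=\sup_{v\in\mathcal{W}}\sum_{t=0}^L(\eta_{1,t}-\theta)|v(t)| .$$
By (T3), H\"older's inequality and \eqref{eq:mom}, $\E Y_1\leq C\beta\,\E\|H_1\|_{L^4}\leq C\beta$. The Hausdorff--Young inequality gives $\|v\|_4\leq\beta/\sqrt k$ on $\mathcal{W}$. Thus $\|v\|_\infty\leq\beta/\sqrt k$ and $\theta\sum_{t=0}^Lv(t)^2\leq\beta^2/\sqrt N$. By (T4), ${\rm Var}\,Y_1=o(\beta^2)$, and so $Y_1\leq C\beta$ w.h.p.

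Now $w=x_1-g'*h_1$, with $\sum_{t=0}^L|x_1(t)|\leq\|x\|_*\leq1$ and $\|g'*h_1\|_2\leq B/\sqrt k$. Since $w\in\mathcal{W}$,
$$\sum_{t\in S_1}|w(t)|\leq Y_1+\theta+\sqrt\theta\,B\leq C\beta .$$

\emph{Step 3: decoupling.} Let $\mathcal{G}$ be the set of real $u\in\ell_2$ such that $\hat u$ vanishes outside $\Omega_0$, $\|\hat u\|_{L^\infty}\leq\gamma^{-13}/k$, and some real scalar sequence $y$ satisfies
\begin{equation}
\|y\|_*\leq1,\qquad\sqrt k\|\hat y\|_{L^{4/3}}\leq C_3\Lambda,\qquad\sqrt k\|(\hat u\hat h_2-\hat y)\one_{\Omega_0}\|_{L^{4/3}}\leq C_3\Lambda^2\gamma^2 .
\label{eq:G}
\end{equation}
This set depends only on $h_2$. By \eqref{eq:holder} it contains $g'$, with $y=x_2$. Condition on $h_2$ and put
$$Y_2=\sup_{u\in\mathcal{G}}\sum_{t=0}^L\eta_{1,t}\Big|\sum_{j\neq t}h_1(j)u_{t-j}\Big| .$$
Lemma \ref{lem:var} gives ${\rm Var}\,Y_2\leq C\gamma^{-26}k^{-1}\log N=o(\gamma^2)$. To finish the proof of \eqref{eq:goal}, it is therefore enough to show that
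\begin{equation}
\E Y_2\leq C\Lambda^2\gamma .
\label{eq:Y2}
\end{equation}

Let $I$ be a uniformly random subset of $[0,L]$ and let $\tilde h=h_1\one_{I^c}$. A pair $t\neq j$ satisfies $t\in I$, $j\notin I$ with probability $1/4$. By Jensen's inequality,
$$\E Y_2\leq4\,\E\sup_{u\in\mathcal{G}}\sum_{t\in I}\eta_{1,t}\,|(u*\tilde h)(t)| .$$
Fix $I$. The taps indexed by $I$ are independent of $\tilde h$. Put $\zeta=h_1\one_I$. Applying (T3) conditionally on $\tilde h$, we bound the last expectation by
$$\theta\sqrt N\,\frac{\gamma^{-13}}{k}\,\E\|\tilde h\|_2+C\,\E\sup_{u\in\mathcal{G}}\langle\zeta,u*\tilde h\rangle .$$
The first term is at most $\sqrt\theta\,\gamma^{-13}\leq\gamma$.

\emph{Step 4: transfer to the second antenna.} Define real sequences $b$, $K$ and $e$ by
$$\hat b=\one_{\Omega_0}\big/\,\overline{\hat h_2},\qquad K=\tilde h(-\,\cdot)*b,\qquad e=\zeta*K .$$
Then $\langle\zeta,u*\tilde h\rangle=\langle e,u*h_2\rangle$ for $u\in\mathcal{G}$, and $\hat e$ vanishes outside $\Omega_0$. Write $e=e^\flat+e^\sharp$, where $e^\flat$ is $e$ clipped to $[-\gamma,\gamma]$. By \eqref{eq:G},
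\begin{equation}
\langle e,u*h_2\rangle\leq\gamma+\frac{\|e\|_2}{\sqrt N}+\frac{C\Lambda}{\sqrt k}\|\widehat{e^\sharp}\|_{L^4}+\frac{C\Lambda^2\gamma^2}{\sqrt k}\|\hat e\|_{L^4}.
\label{eq:dual}
\end{equation}
Since $|\hat b|\leq1/(\gamma\sqrt k)$, \eqref{eq:mom} gives, for each fixed $p$,
\begin{equation}
\E\|\hat K\|_{L^p}^p\leq C_p\gamma^{-p},\qquad\E\|\hat e\|_{L^p}^p\leq C_p\gamma^{-p}k^{p/2}.
\label{eq:Ke}
\end{equation}
The second and fourth terms of \eqref{eq:dual} thus have means at most $C\sqrt\theta/\gamma\leq C\gamma$ and $C\Lambda^2\gamma$. Only the third term remains.

\emph{Step 5: the excess is small.} Let $T=\{t:|e(t)|>\gamma\}$. For any deterministic real $v\in\ell_2$, expanding the fourth power gives
$$\E\|\zeta*v\|_4^4\leq3k\|v\|_4^4+3\theta^2\sum_t\Big(\sum_{j=0}^Lv(t-j)^2\Big)^2\leq3k\|v\|_4^4+3\theta k\|v\|_2^4 .$$
The same holds with $\tilde h(-\,\cdot)$ in place of $\zeta$. Hence $\E\|K\|_4^4\leq6k\|b\|_2^4\leq6\gamma^{-4}/k$. Applying the bound again, conditionally on $K$, gives $\E\|e\|_4^4\leq C\gamma^{-4}(1+\theta k)$. Therefore
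\begin{equation}
\E|T|\leq C\gamma^{-8}\vartheta k .
\label{eq:T}
\end{equation}

Condition on everything except the Gaussian factors of $\zeta$. For fixed $\omega$, the quantity $\widehat{e^\sharp}(\omega)$ is an odd function of these factors, so it is centered. It is locally Lipschitz, because $K(t)\to0$ makes the sum defining it locally finite. Almost everywhere, its squared gradient is at most
$$\sum_j\Big|\sum_{t\in T}e^{-i\omega t}K(t-j)\Big|^2=\int|\hat K(\omega')|^2\,|\widehat{\one_T}(\omega+\omega')|^2\,d\mu(\omega').$$
By Young's inequality, the right side has $L^2(\mu)$ norm at most $\|\hat K\|_{L^4}^2|T|$ as a function of $\omega$. So (T2) and the Cauchy--Schwarz inequality give
$$\E\|\widehat{e^\sharp}\|_{L^4}^4\leq C\,\E\big[\|\hat K\|_{L^4}^4|T|^2\big]\leq C\,(\E|T|)^{1/2}\Big(\E\big[\|\hat K\|_{L^4}^8|T|^3\big]\Big)^{1/2}.$$
Since $|T|\leq\|e\|_2^2/\gamma^2$, \eqref{eq:Ke} bounds the last factor by $C\gamma^{-10}k^{3/2}$. With \eqref{eq:T},
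$$\E\|\widehat{e^\sharp}\|_{L^4}^4\leq C\gamma^{-14}\vartheta^{1/2}k^2=C\gamma^{36}k^2 .$$
The third term of \eqref{eq:dual} has mean at most $C\Lambda\gamma^9$. This proves \eqref{eq:Y2}. \hfill$\square$

\section{Proof of Theorem \ref{th:many}}
\label{app:many}
By Theorem \ref{th:two}, we may assume $\theta\geq\theta_0$. Let $q=35/34$, let $g$ be finitely supported in $[1,\infty)$, and put $x=g*h$. For each pair of antennas, \eqref{eq:Lq}, Lemma \ref{lem:reg} and H\"older's inequality give $k\|\hat g\|_{L^q}\leq C(\|x_m\|_1+\|x_{m'}\|_1)$. Summing over the cyclic pairs, w.h.p.\ all such $g$ satisfy
\begin{equation}
\|\hat g\|_{L^q}\leq\frac{C\|x\|_1}{MN}.
\label{eq:gq}
\end{equation}
By \eqref{eq:Phi}, $\Phi(g)\geq(1-\theta)\|x\|_1+W(g)$, where
$$W(g)=\sum_{m=1}^M\sum_{t=0}^L\Big[{\rm sign}(h_m(t))\,x_m(t)+(\theta-\eta_{m,t})\,|x_m(t)|\Big].$$
Let $\mathcal{P}$ be the set of real $g$ supported in $[1,L]$ with $\|\hat g\|_{L^q}\leq1$. We will prove that w.h.p.
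\begin{equation}
\sup_{g\in\mathcal{P}}|W(g)|\leq C\sqrt M\,N .
\label{eq:W}
\end{equation}
The value $W(g)$ depends only on $g_1,\dots,g_L$, and truncation to an interval is bounded on $L^q$ by M.~Riesz's theorem \cite{zygmund}. So \eqref{eq:gq} and \eqref{eq:W} give $\Phi(g)\geq(1-\theta-C/\sqrt M)\|x\|_1$, which proves the theorem.

\emph{Increments.} The entry $x_m(t)$ depends only on earlier taps. Thus $W(g)-W(g')$ is a sum of martingale differences, bounded by $2|((g-g')*h_m)(t)|$. Hoeffding's lemma and the usual exponential supermartingale give, for deterministic $u,v>0$,
\begin{equation}
\PP\Big(|W(g)-W(g')|>\sqrt{8uv},\ \ \|(g-g')*h\|_2^2\leq v\Big)\leq2e^{-u}.
\label{eq:azuma}
\end{equation}
By Lemma \ref{lem:reg}, w.h.p.\ all $g,g'\in\mathcal{P}$ satisfy
\begin{equation}
\|(g-g')*h\|_2^2\leq k\sum_m\|H_m\|_{L^{70}}^2\|\hat g-\hat g'\|_{L^q}\|\hat g-\hat g'\|_{L^\infty}\leq CMN\|\hat g-\hat g'\|_{L^\infty}.
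\label{eq:qv}
\end{equation}

\emph{Nets.} Sample at $n=20N$ equally spaced frequencies. By the Bernstein and Marcinkiewicz--Zygmund inequalities \cite{zygmund}, the supremum of a polynomial of degree at most $L$ is at most twice its largest sample, and the samples of $|\hat g|^q$ have average at most $C$ for $g\in\mathcal{P}$. In particular, $\|\hat g\|_{L^\infty}\leq R_0$ on $\mathcal{P}$, for a power of two $R_0\leq CN^{1/q}$.

Round the real and imaginary parts of the samples toward zero to multiples of $R/8$. Two elements with the same rounding are within $R$ in the norm $\|\hat g\|_{L^\infty}$. The resulting vectors of $\mathbb{Z}^{2n}$ have $\ell_1$ norm at most $CNR^{-q}$, since $\lfloor a\rfloor\leq a^q$ for $a\geq0$. There are at most $\binom{4n+s}{s}$ integer vectors of norm at most $s$. Hence $\mathcal{P}$ contains an $R$-net of cardinality at most $e^{Cu_R}$, where
$$u_R=NR^{-q}\log(2R)\quad(1\leq R\leq R_0),\qquad u_R=N\log(2/R)\quad(R<1).$$
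For $R=R_0$ we take the net $\{0\}$.

\emph{Chaining.} Let $R$ run over the powers of two below $R_0$. Since $u_R\geq c\log N$ for $R\geq1$, we have $\sum_Re^{-u_R}\to0$. By \eqref{eq:azuma}, \eqref{eq:qv} and a union bound, w.h.p.
$$|W(g)-W(g')|\leq C\sqrt{MNRu_R}$$
for all $R$, all $g$ in the $R$-net, and all $g'$ in the $2R$-net within distance $3R$ of $g$. As $q>1$, we have $\sum_R\sqrt{Ru_R}\leq C\sqrt N$. Summing along a chain and using the continuity of $W$ proves \eqref{eq:W}. \hfill$\square$

\section{Proof of Theorem \ref{th:conv}}
\label{app:conv}
Put $J=\lceil(1-\theta)N\rceil$. For small $c$ and large $L$, we have $\theta\geq1/2$ and $J\leq N/2$. Let $\mathcal{B}$ be the set of real $g$ supported in $[1,J]$ with $\|\hat g\|_{L^\infty}\leq1$. We compare the two terms of \eqref{eq:Phi} on $\mathcal{B}$.

\emph{The cost outside the support.} W.h.p.\ $S^c$ contains at most $3MJ$ entries with delay in $[0,L+J]$. Condition on such supports. For fixed $g\in\mathcal{B}$, the norm $\|(g*h)_{S^c}\|_2$ has mean at most $\sqrt{3MJ}$ and is $1$-Lipschitz in $\xi$. It is a seminorm in $g$, and $\mathcal{B}$ has a $\frac12$-net of at most $5^J$ points in its own norm. By (T1), its supremum over $\mathcal{B}$ is at most $C\sqrt{MJ}$ w.h.p. Therefore
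\begin{equation}
\sup_{g\in\mathcal{B}}\|(g*h)_{S^c}\|_1\leq CMJ .
\label{eq:cost}
\end{equation}

\emph{The gain on the support.} Put $Z_j=\sum_{m,t}{\rm sign}(h_m(t))h_m(t-j)$ and
$$Y=\sup_{g\in\mathcal{B}}\langle{\rm sign}(h),g*h\rangle=\sup_{g\in\mathcal{B}}\sum_jZ_jg_j .$$
Let $w_j=(1-|j-j_0|/j_0)_+$ with $j_0=\lfloor J/2\rfloor$. This shifted Fej\'er window is supported in $[1,J]$ and has $\|\hat w\|_{L^1}=1$. So the entrywise product $wb$ lies in $\mathcal{B}$ for every real $b$ with $\|\hat b\|_{L^\infty}\leq1$. It follows that $Y\geq\|\widehat{wZ}\|_{L^1}$.

Given the moduli of the taps, $\widehat{wZ}(\omega)$ is a Rademacher chaos of order two with second moment
$$V=\sum_{m,t,j}w_j^2\,\eta_{m,t}\,h_m(t-j)^2 .$$
The moments of such a chaos are equivalent \cite[Section 3.2]{lt}, so $\E Y\geq c\,\E\sqrt V$. We have $\E V\geq cMNJ$ and $\E V^2\leq3(MNJ)^2$. H\"older's inequality then gives $\E Y\geq c\sqrt{MNJ}$. By Lemma \ref{lem:var}, ${\rm Var}\,Y\leq CMN\log(MN)=o(MNJ)$. Hence $Y\geq c\sqrt{MNJ}$ w.h.p.

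Let $g$ attain $Y$. By \eqref{eq:cost}, $\Phi(-g)\leq CMJ-c\sqrt{MNJ}$. Since $J/N\to1-\theta$, this is negative when $M(1-\theta)$ is below a small absolute constant. The direction $-g$ is admissible for every $\delta\geq J$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{moulines} E.~Moulines, P.~Duhamel, J.-F.~Cardoso and S.~Mayrargue, ``Subspace methods for the blind identification of multichannel FIR filters,'' \emph{IEEE Trans. Signal Process.}, vol.~43, 1995.
\bibitem{karim} K.~Abed-Meraim, J.-F.~Cardoso, A.~Gorokhov, P.~Loubaton and E.~Moulines, ``On subspace methods for blind identification of single-input multiple-output FIR systems,'' \emph{IEEE Trans. Signal Process.}, vol.~45, 1997.
\bibitem{bey} A.~A\"issa-El-Bey and K.~Abed-Meraim, ``Blind SIMO channel identification using a sparsity criterion,'' in \emph{Proc. IEEE SPAWC}, 2008.
\bibitem{lin} Y.~Lin, J.~Chen, Y.~Kim and D.~D.~Lee, ``Blind channel identification for speech dereverberation using $\ell_1$-norm sparse learning,'' in \emph{Proc. NIPS}, 2007.
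\bibitem{kammoun} A.~Kammoun, ``Robust blind methods using $\ell_p$ quasi-norms,'' arXiv:1303.2725, 2013.
\bibitem{wang} L.~Wang and Y.~Chi, ``Blind deconvolution from multiple sparse inputs,'' \emph{IEEE Signal Process. Lett.}, vol.~23, 2016.
\bibitem{qu} Q.~Qu, X.~Li and Z.~Zhu, ``A nonconvex approach for exact and efficient multichannel sparse blind deconvolution,'' arXiv:1908.10776, 2019.
\bibitem{lee} K.~Lee, F.~Krahmer and J.~Romberg, ``Spectral methods for passive imaging: non-asymptotic performance and robustness,'' arXiv:1708.04343, 2017.
\bibitem{mulleti} S.~Mulleti, K.~Lee and Y.~C.~Eldar, ``Identifiability conditions for compressive multichannel blind deconvolution,'' arXiv:2001.00613, 2020.
\bibitem{kmr} F.~Krahmer, S.~Mendelson and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
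\bibitem{talagrand} M.~Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, 1990.
\bibitem{bt} J.~Bourgain and L.~Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol.~57, 1987.
\bibitem{dkk} K.~de Leeuw, J.-P.~Kahane and Y.~Katznelson, ``Sur les coefficients de Fourier des fonctions continues,'' \emph{C. R. Acad. Sci. Paris}, vol.~285, 1977.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math.~1206. Springer, 1986.
\bibitem{klein} T.~Klein and E.~Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol.~33, 2005.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
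\bibitem{zygmund} A.~Zygmund, \emph{Trigonometric Series}. Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
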